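# Conditionally Strongly Log-Concave Latent Models of the Planar Ising Field at All Temperatures

Claude

*Autonomous unpublished manuscript*

## Abstract

Conditionally strongly log-concave (CSLC) models were proposed to generate physical fields without critical slowing down. At a planar critical point, their accuracy across all scales has rested on numerical evidence. We prove it, allowing latent Gaussian noise, for the nearest-neighbour Ising model on a dyadic square of $d$ sites with plus boundary conditions. At every temperature, including the critical one, the noisy coefficients of the field in a redundant Haar frame are within total variation $\varepsilon$ of a product of $O(\log^3(d/\varepsilon))$ conditional densities. Each factor is strongly log-concave for every value of its conditioning variables, with condition number at most $8/5$. Its interactions decay exponentially beyond polylogarithmically many neighbouring coefficients. No constant depends on the temperature. By contrast, at criticality a white-noise diffusion needs $\Omega(d^{7/8})$ steps for its exact transitions to be log-concave. The result is a representation theorem: it does not bound the cost of learning or evaluating the energies.

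## 1. Introduction

A critical field has fluctuations at all scales, and local Markov chains relax slowly on it. Guth, Lempereur, Bruna and Mallat (2023) proposed to write such a distribution as a short product of strongly log-concave conditional distributions, from coarse to fine scales. Sampling and score matching then have guarantees that do not deteriorate at the phase transition. These guarantees are useful only if an accurate factorization exists. That paper proves log-concavity for the highest frequency band. It supports the remaining bands by self-similarity and by experiments, and critical slowing down arises in those bands. Its discussion also proposes latent variables, and points to the resulting tradeoff between the number of factors and their conditioning. We show that, for the planar Ising field, polylogarithmically many well-conditioned latent factors suffice at every temperature.

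**Log-concave reductions.** A reverse diffusion can be cut into strongly log-concave transitions (Huang et al., 2024; Wainwright, 2026). In Wainwright's theorem the step sizes are set by the supremum, over all observations, of the posterior covariance. He asks whether a milder quantity can replace it. The same supremum drives the near-critical log-Sobolev inequality of Bauerschmidt and Dagallier (2024). For the critical planar Ising model it is polynomial in $d$ at every noise level, because a zero observation returns the critical measure itself (see also Xi, 2026).

**Multiscale models.** Wavelet conditional models avoid critical slowing down in simulations (Marchand et al., 2022), and Lempereur and Mallat (2024) conjecture that they do so for $\varphi^4$. Rigorous coarse graining is delicate. Block-averaged Ising measures are Gibbsian for large blocks above the critical temperature (Bertini et al., 1999), and can fail to be Gibbsian at low temperature (van Enter et al., 1993).

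**Random fields at criticality.** Conditioning on a noisy image puts the spins in a random external field. The closest result to our estimates is that of Ding, Huang and Xia (2023). They prove that an independent centred Gaussian field of variance $t$ gives the critical model a correlation length of order $t^{-4/7}$. Our field is correlated, since it contains a critical sample. We share several of their tools: the disagreement percolation of Aizenman, Harel and Peled (2020), the inequality of Ding, Song and Sun (2023), and second-moment bounds in the spirit of Caravenna, Sun and Zygouras (2017). Where they use the tortuosity of paths, we use a bound on the Bayesian estimation error.

Section 2 builds globally log-concave factors from properties of typical posteriors. Section 3 verifies these properties for the Ising field and states the main theorem. Proofs are in the appendices. We establish two results:

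- A criterion, for any boundedly supported distribution, under which its noisy coefficients are close in total variation to a CSLC model (Theorem 2.1).
- For the planar Ising model with plus boundary conditions, an $\varepsilon$-accurate latent CSLC model with $O(\log^3(d/\varepsilon))$ quasi-local wavelet factors, uniformly in the temperature (Theorem 3.1).

Throughout, $c$ and $C$ are positive absolute constants that may change from line to line.

## 2. Log-Concave Models from Typical Posteriors

### 2.1 Conditional Factorization with Latent Noise

Let $\sigma\in\mathbb R^d$ have a boundedly supported law $\mu$. A *schedule* consists of times $0=t_0<\dots<t_J$ and orthogonal projectors $P_0\preceq\dots\preceq P_J=\mathrm{Id}$. We index from coarse to fine, and set

$$Q_k=\mathrm{Id}-P_k,\qquad W_k=(t_kP_k-t_{k-1}P_{k-1})^{1/2},\qquad \Sigma_k=t_k\mathrm{Id}-t_{k-1}P_{k-1}.$$

The *noisy coefficients* of $\sigma$ are

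$$\bar x_k=W_k\sigma+z_k,\qquad 1\le k\le J,$$

where the $z_k$ are independent standard Gaussian vectors in the range of $P_k$. Since $\sum_kW_k^2=t_J\mathrm{Id}$, the $W_k$ form a tight frame. The partial reconstructions are $Y_k=\sum_{m\le k}W_m\bar x_m$.

Let $p$ be the density of $x=(\bar x_1,\dots,\bar x_J)$. A model $q(x)=\prod_kq(\bar x_k\mid x_{<k})$ is CSLC if each factor is strongly log-concave in $\bar x_k$ for all $x_{<k}$. This is Definition 2.1 of Guth et al. (2023), applied to $x$ with coordinate projectors.

An *observation at time $t$* is $y_t=t\sigma+\sqrt t\,z$, with $z$ standard Gaussian. In particular, $Y_J$ is an observation at time $t_J$. The free energy

$$F_t(y)=\log\int e^{y\cdot\sigma-t|\sigma|^2/2}\,\mu(d\sigma)$$

is convex. Its gradient and Hessian are the mean and covariance of $\sigma$ given $y_t=y$.

### 2.2 Approximation Guarantees

Given a surrogate $g_k$ for $F_{t_k}$, define

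$$q(\bar x_k\mid x_{<k})\propto e^{-\frac12|\bar x_k|^2+V_k(Y_{k-1}+W_k\bar x_k)},\qquad V_k(Y)=\log\mathbb E_z\,e^{g_k(Y+\sqrt{t_k}\,Q_kz)}.\tag{1}$$

The surrogate must be regular everywhere, but it needs to be accurate only on typical observations.

**Theorem 2.1 (CSLC approximation).** *Let $\delta,\zeta\in(0,1]$ and $K\ge1$. Suppose that for each $k$ there are a $C^{1,1}$ function $g_k$ and a closed set $\mathcal G_k$ such that:*

1. *$\|\Sigma_k^{1/2}\nabla^2g_k\,\Sigma_k^{1/2}\|\le1/5$ almost everywhere;*
2. *$|g_k-F_{t_k}|\le\delta$ and $|\Sigma_k^{1/2}\nabla(g_k-F_{t_k})|\le K$ on $\mathcal G_k$;*
3. *$\mathbb P(y_{t_k}\notin\mathcal G_k)\le\zeta$.*

*After a slight mollification of the $g_k$, the model (1) satisfies $\mathrm{TV}(p,q)\le CJ(\delta+K^2\zeta)$ and*

$$\tfrac34\mathrm{Id}\preceq-\nabla^2_{\bar x_k}\log q(\bar x_k\mid x_{<k})\preceq\tfrac65\mathrm{Id}\qquad\text{for all }x.\tag{2}$$

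*Suppose also that the coordinates are partitioned into a grid of cells, that $P_{k-1}$ and $P_k$ are block diagonal, and that $\nabla^2g_k$ couples only cells at distance at most $2$. Then the block of the Hessian (2) between cells at distance $D$ has norm at most $5\cdot2^{-D}$.*

A surrogate could create a large mass where the data never go. The proof excludes this with the Poincaré inequality of the model.

Surrogates are supplied by the following extension formula, which is that of Azagra, Le Gruyer and Mudarra (2018).

**Proposition 2.1 (Convex extension).** *Let $F$ be convex and differentiable, and let $M\succ0$. Let $\mathcal G$ be a nonempty set of points $y$ such that*

$$F(y+h)\le F(y)+\nabla F(y)\cdot h+\tfrac12h^{\mathrm T}Mh\qquad\text{for all }h.\tag{3}$$

*There is a $C^{1,1}$ function $g$ with $0\preceq\nabla^2g\preceq M$ almost everywhere, such that $g=F$ and $\nabla g=\nabla F$ on $\mathcal G$.*

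For $F=F_t$, condition (3) says that the posterior is subgaussian. Take $P_k=\mathrm{Id}$, and suppose that the posterior at time $t_k$ has variance proxy $1/(5(t_k-t_{k-1}))$ with probability $1-\zeta$. The two results then give a CSLC model with error $CJ\zeta$. Once the factors may be approximate, this high-probability condition replaces the worst-case covariance.

## 3. Wavelet Conditional Log-Concavity of the Ising Field

### 3.1 Ising Energies and Length Scales

For a finite set $U\subset\mathbb Z^2$ and a field $y$, let

$$F_U(y)=\log\sum_{\sigma}\exp\Big(\beta\sum_{i\sim j}(\sigma_i\sigma_j-1)+\sum_{i\in U}y_i\sigma_i\Big).$$

The outer sum runs over $\pm1$ configurations equal to $+1$ outside $U$, and $i\sim j$ runs over the edges of $\mathbb Z^2$. Write $\mu_{U,y}$ for the corresponding Gibbs measure.

The data distribution is $\mu=\mu_{\Lambda,0}$, where $\Lambda=\{0,\dots,L-1\}^2$, $L\ge2$ is a power of two, and $d=L^2$. Its posterior given $y_t=y$ is $\mu_{\Lambda,y}$, and $F_t-F_\Lambda$ is constant.

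Fix $\varepsilon\in(0,1/2]$ and put $N=C_0\log(d/\varepsilon)$. Let $\xi\in[1,\infty]$ be the correlation length (Appendix B.1), which is infinite at the critical point $\beta_c$. For $t\ge0$, define:

- $\ell(t)$, the largest power of two not exceeding $\max(1,\min(t^{-4/7},\xi,L))$;
- $R(t)$, the minimum of $L$ and the least power of two that is at least $C_1N\ell(t)$;
- $\rho(t)=\max(1,\theta^3\ell(t))$, where $\theta$ is the largest power of two not exceeding $c_2N^{-8}$;
- $\chi(t)=C_2N^2\ell(t)^{7/4}$.

The absolute constants are chosen in the order $C_1,C_2,c_2,C_0$, and no constant in the proofs depends on $C_0$. We denote by $P(t)$ the Haar projector onto images that are constant on dyadic squares of side $\rho(t)$.

### 3.2 Local Free Energies

Partition $\Lambda$ into dyadic *cells* of side $R(t)$, and order them arbitrarily. For a cell $v$, let $U_v$ be the union of $v$ and the earlier cells among its eight neighbours.

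**Proposition 3.1 (Locality).** *For all $\beta\ge0$ and $t>0$, with probability at least $1-Cd^2e^{-N}$ over $y=y_t$,*

$$\Big|F_\Lambda(y)-\sum_v\big(F_{U_v}(y)-F_{U_v\setminus v}(y)\big)\Big|\le de^{-N}.$$

Each local term has Hessian at most $\chi(t)$. The next proposition gives a much better bound on fine wavelet coefficients, which allows them to be integrated out in (1).

**Proposition 3.2 (High frequencies).** *Let $\beta\ge0$, $t>0$, $P=P(t)$ and $Q=\mathrm{Id}-P$. Let $U$ be a union of cells inside a $3\times3$ block of cells. With probability at least $1-Ce^{-N}$ over $y=y_t$, for all $h\in\mathbb R^U$,*

$$F_U(y+h)\le F_U(y)+\nabla F_U(y)\cdot h+\chi(t)|Ph|^2+\frac{|Qh|^2}{100\,t}.$$

### 3.3 Factorization at All Scales

We use the schedule

$$t_{k+1}=t_k+\frac1{100\chi(t_k)},\qquad P_k=P(t_{k+1}),\qquad J=\min\{k:t_k\ge N\}.\tag{4}$$

Each $W_k$ is then diagonal in the Haar basis, and $\bar x_k$ is an image on a grid of spacing $\rho(t_{k+1})$.

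**Theorem 3.1 (CSLC model of the Ising field).** *Let $\mu$ be the Ising measure on a dyadic square of $d$ sites, with plus boundary conditions and any $\beta\ge0$. Let $\varepsilon\in(0,1/2]$, and let $p$ be the law of its noisy coefficients for the schedule (4). Then $J\le C\log^3(d/\varepsilon)$, and there is a model $q$ of the form (1) with the following properties.*

1. *Accuracy: $\mathrm{TV}(p,q)\le\varepsilon$. Under $q$, the law of $\operatorname{sign}(Y_J)$ is within total variation $\varepsilon$ of $\mu$.*
2. *Log-concavity: every factor satisfies (2), for all values of all variables.*
3. *Locality: each cell of side $R(t_k)$ contains at most $C\log^{50}(d/\varepsilon)$ coordinates of $\bar x_k$. The Hessian block between cells at distance $D$ has norm at most $5\cdot2^{-D}$, for all values of all variables.*

*The constant $C$ does not depend on $\beta$, $d$ or $\varepsilon$.*

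The error concerns the whole configuration, so it controls every event at every scale. In comparison, the exact transitions of a standard diffusion require polynomially many factors.

**Proposition 3.3 (Exact white-noise factors).** *Let $\beta=\beta_c$, and take any schedule with $P_k=\mathrm{Id}$ and $t_J\ge1$. If all exact conditionals $p(\bar x_k\mid x_{<k})$ are log-concave, then $J\ge cd^{7/8}$.*

### 3.4 Sampling and Scalar Potentials

As in Guth et al. (2023), we count sampling steps with the energies given. MALA with an algorithmic warm start samples each factor, given its mode, in $\sqrt d\,\mathrm{polylog}(d/\varepsilon)$ steps (Altschuler and Chewi, 2024).

Single-coordinate updates are also fast. In dimension $n$ and under (2), a random-scan Gibbs update contracts relative entropy by a factor $1-5/(8n)$ (Ascolani et al., 2024). A standard Gaussian centred at the mode has relative entropy $O(n)$. From this start, $O(d\log^4(d/\varepsilon))$ updates over all factors give a sample within $2\varepsilon$ of $\mu$. At $\beta_c$, Glauber dynamics on $\mu$ has relaxation time at least $cd^{15/8}$ updates, by (13) and the magnetization test function.

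The theorem also covers a non-convex energy with a scalar potential. For $\beta>0$, let $M_\beta=\beta(12\,\mathrm{Id}+\mathrm{Adj}_\Lambda)$, and let $b_i$ be $\beta$ times the number of neighbours of $i$ outside $\Lambda$. The field with energy

$$\tfrac12\varphi^{\mathrm T}M_\beta^{-1}\varphi-\sum_i\log\cosh(\varphi_i+b_i)$$

is the mixture of the Gaussians $\mathcal N(M_\beta\sigma,M_\beta)$ over $\sigma\sim\mu$. Append to $q$ the factor $\mathcal N(M_\beta\operatorname{sign}(Y_J),M_\beta)$, whose condition number is at most $2$. The last marginal of this CSLC model is within $\varepsilon$ of that field.

## 4. Discussion

Up to a total variation error $\varepsilon$, the planar Ising field with plus boundary conditions is generated by polylogarithmically many well-conditioned, quasi-local, log-concave latent factors. At criticality, the observations already generated give the posterior a finite correlation length, and the next step is sized to that length. The rare observations that restore long-range correlations can be removed from the model at negligible cost.

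The theorem uses latent noise, which multiplies the dimension by at most $J$. It does not decide whether the noise-free wavelet packet conditionals are log-concave. It does not cover $\varphi^4$, for which this proof would need crossing estimates and a treatment of unbounded spins. Finally, it gives no efficient parameterization of the potentials $V_k$, and hence no sample complexity bound. We have not optimized the logarithmic exponents.

## References

- Aizenman, Harel, Peled (2020). Exponential decay of correlations in the 2D random field Ising model. *J. Stat. Phys.*
- Alcalde López, Heeney, Lis (2026). The Ising magnetisation field and the Gaussian free field. arXiv:2602.05886.
- Altschuler, Chewi (2024). Faster high-accuracy log-concave sampling via algorithmic warm starts. *J. ACM.*
- Ascolani, Lavenant, Zanella (2024). Entropy contraction of the Gibbs sampler under log-concavity. arXiv:2410.00858.
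- Azagra, Le Gruyer, Mudarra (2018). Explicit formulas for $C^{1,1}$ and $C^{1,\omega}_{\rm conv}$ extensions of 1-jets in Hilbert and superreflexive spaces. *J. Funct. Anal.*
- Bauerschmidt, Dagallier (2024). Log-Sobolev inequality for near critical Ising models. *Comm. Pure Appl. Math.*
- Bertini, Cirillo, Olivieri (1999). Renormalization group transformations under strong mixing conditions. arXiv:cond-mat/9905434.
- Caravenna, Sun, Zygouras (2017). Polynomial chaos and scaling limits of disordered systems. *J. Eur. Math. Soc.*
- Ding, Huang, Xia (2023). A phase transition and critical phenomenon for the two-dimensional random field Ising model. arXiv:2310.12141.
- Ding, Song, Sun (2023). A new correlation inequality for Ising models with external fields. arXiv:2107.09243.
- Duminil-Copin, Hongler, Nolin (2011). Connection probabilities and RSW-type bounds for the two-dimensional FK Ising model. *Comm. Pure Appl. Math.*
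- Duminil-Copin, Manolescu (2022). Planar random-cluster model: scaling relations. arXiv:2011.15090.
- van Enter, Fernández, Sokal (1993). Regularity properties and pathologies of position-space renormalization-group transformations. *J. Stat. Phys.*
- Guth, Lempereur, Bruna, Mallat (2023). Conditionally strongly log-concave generative models. *ICML.*
- Helffer, Sjöstrand (1994). On the correlation for Kac-like models in the convex case. *J. Stat. Phys.*
- Huang et al. (2024). Reverse transition kernel: a flexible framework to accelerate diffusion inference. *NeurIPS.*
- Köhler-Schindler, Tassion (2023). Crossing probabilities for planar percolation. arXiv:2011.04618.
- Lempereur, Mallat (2024). Hierarchic flows to estimate and sample high-dimensional probabilities. arXiv:2405.03468.
- Marchand, Ozawa, Biroli, Mallat (2022). Wavelet conditional renormalization group. arXiv:2207.04941.
- Martinelli, Olivieri, Schonmann (1994). For 2-D lattice spin systems weak mixing implies strong mixing. *Comm. Math. Phys.*
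- Messager, Miracle-Solé (1977). Correlation functions and boundary conditions in the Ising ferromagnet. *J. Stat. Phys.*
- Newman (1975). Gaussian correlation inequalities for ferromagnets. *Z. Wahrsch. Verw. Gebiete.*
- Wainwright (2026). Fast score-based sampling via log-concave reductions. arXiv:2512.24152.
- Xi (2026). When do local score models extrapolate across size? arXiv:2606.09705.

# Appendices

## A. Proofs of Section 2

### A.1 Proof of Proposition 2.1

Define

$$f(y')=\inf_{y\in\mathcal G}\Big[F(y)+\nabla F(y)\cdot(y'-y)+\tfrac12(y'-y)^{\mathrm T}M(y'-y)\Big],$$

and let $g$ be the convex envelope of $f$. By (3) and the convexity of $F$, we have $F\le g\le f$, with equality on $\mathcal G$.

As an infimum of quadratics with Hessian $M$, the function $f$ satisfies $f(y+h)+f(y-h)\le2f(y)+h^{\mathrm T}Mh$. Translating all points of a convex combination by $\pm h$ gives the same inequality for $g$. A convex function with this property is $C^{1,1}$, with $0\preceq\nabla^2g\preceq M$. Since $g-F$ attains its minimum on $\mathcal G$, its gradient vanishes there. ∎

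### A.2 Proof of Theorem 2.1

Convolve $g_k$ with a smooth even kernel of small support. This preserves the Hessian bound and its zero blocks, and it at most doubles $\delta$ and $K$. We may thus assume that $g_k$ is smooth, with bounded derivatives of all orders at least two.

**Completing a step.** Let $u=\Sigma_k^{1/2}\sigma+z$, with $z$ standard Gaussian in $\mathbb R^d$ and $P_kz=z_k$. Then $P_ku=\bar x_k$, and $y(u)=Y_{k-1}+\Sigma_k^{1/2}u$ is an observation at time $t_k$. Given $x_{<k}$, the vector $u$ has density

$$\tilde p(u)\propto e^{-|u|^2/2+F_{t_k}(y(u))}.$$

Let $\tilde q$ be the same density with $g_k$ in place of $F_{t_k}$. The factor (1) is the law of $P_ku$ under $\tilde q$.

**Error.** Fix $x_{<k}$. Let $\mathcal H=\{u:y(u)\in\mathcal G_k\}$ and $\zeta'=\tilde p(\mathcal H^c)$. We claim that

$$\mathrm{TV}(\tilde p,\tilde q)\le C(\delta+K^2\zeta').$$

We may assume $\zeta'\le1/2$. Write $\tilde q\propto e^{\Delta}\tilde p$, where $\Delta(u)=(g_k-F_{t_k})(y(u))$. The convexity of $F_{t_k}$ gives

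$$\Delta(u+h)\le\delta+K|h|+|h|^2/10\qquad(u\in\mathcal H).$$

So $\Delta\le C$ on the shell $\mathcal S=\{0<\operatorname{dist}(\cdot,\mathcal H)<1/K\}$, while $\Delta\ge-\delta$ on $\mathcal H$. Hence $\tilde q(\mathcal S)\le C\zeta'\tilde q(\mathcal H)$.

The density $\tilde q$ has Poincaré constant at most $5/4$. The test function $\min(1,K\operatorname{dist}(\cdot,\mathcal H))$ gives

$$\tilde q(\mathcal H)\,\tilde q\big(\operatorname{dist}(\cdot,\mathcal H)\ge1/K\big)\le\tfrac54K^2\tilde q(\mathcal S).$$

Therefore $\tilde q(\mathcal H^c)\le CK^2\zeta'$. Conditioned on $\mathcal H$, the two densities have a ratio between $e^{-2\delta}$ and $e^{2\delta}$. This proves the claim. Since $\mathbb E_p\zeta'\le\zeta$, coupling the factors one after another gives the bound on $\mathrm{TV}(p,q)$.

**Hessian.** Put $\tilde g(u)=g_k(y(u))$ and $H=\nabla^2\tilde g$, so that $\|H\|\le1/5$. Use the indices $1$ and $2$ for the ranges of $P_k$ and $Q_k$. The Hessian in (2) equals

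$$\mathrm{Id}-\mathbb EH_{11}-\operatorname{Cov}(\nabla_1\tilde g),$$

where the moments are taken under $\tilde q$ given $P_ku$. By the Poincaré inequality for this conditional law, the covariance has norm at most $\frac54\cdot\frac1{25}=\frac1{20}$. This gives (2).

**Locality.** Let $\mathcal L\succeq0$ be the Langevin operator of that conditional law, and let $\mathcal R=(1+\mathcal L)^{-1}$ act on each coordinate. We use the Helffer–Sjöstrand identity

$$\operatorname{Cov}(f,f')=\mathbb E\big\langle\nabla f,(\mathcal L+\mathrm{Id}-H_{22})^{-1}\nabla f'\big\rangle.$$

For unit vectors $h,h'$ in the range of $P_k$, it yields

$$\operatorname{Cov}(\partial_h\tilde g,\partial_{h'}\tilde g)=\sum_{n\ge0}\mathbb E\big\langle H_{21}h,(\mathcal RH_{22})^n\mathcal RH_{21}h'\big\rangle.$$

Suppose that $h$ and $h'$ are supported in cells at distance $D$. The operator $\mathcal R$ is a contraction and preserves supports. So the $n$-th term is at most $5^{-n-2}$ in absolute value, and it vanishes unless $2(n+2)\ge D$. This proves the bound for $D>2$. For $D\le2$ it follows from (2). ∎

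## B. Estimates for the Ising Model

Lattice distances are in the supremum norm. We write $B_n(i)=i+\{-n,\dots,n\}^2$ and $B_n=B_n(0)$, and $\partial B_n$ for the sites at distance exactly $n$. An *Ising measure* has coupling $\beta$, arbitrary external fields, and possibly some frozen spins. Let $\mu^+$ be the zero-field plus state on $\mathbb Z^2$, and let $G(i)=\mu^+(\sigma_0\sigma_i)$.

### B.1 Known Results

We use the FKG and Griffiths inequalities, the Edwards–Sokal coupling, and the following results.

**(K1)** On a finite ferromagnetic graph with fields in $[-\infty,\infty]$, the covariance of two spins is at most their zero-field correlation (Ding, Song and Sun, Corollary 1.3). Thus every finite Ising measure satisfies $0\le\operatorname{Cov}(\sigma_i,\sigma_j)\le G(i-j)$.

**(K2)** At zero field, even spin moments are at most those of the centred Gaussian vector with the same second moments (Newman). This includes plus boundary conditions, by treating the boundary as one spin. The function $G$ is nonincreasing in the absolute value of each coordinate (Messager and Miracle-Solé).

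**(K3)** Consider a positively associated bond percolation that is invariant under the symmetries of $\mathbb Z^2$. A positive lower bound on crossing a rectangle the short way implies one for crossing it the long way. The new bound depends only on the old one and on the aspect ratio (Köhler-Schindler and Tassion, Theorem 1).

**(K4)** There is a length $\xi(\beta)\in[1,\infty]$, infinite only at $\beta_c$, with these properties:

- (a) For $1\le n<\xi$, the wired FK measure on $B_{2n}\setminus B_n$ has no open crossing of this annulus with probability at least $c$.
- (b) For $1\le n<\xi$, we have $\mu_{B_n,0}(\sigma_0)\le Cn^{-1/8}$, and $G(i)\ge cn^{-1/4}$ when $|i|=n$. For all $i\ne0$, $G(i)\le C\min(|i|,\xi)^{-1/4}$.
- (c) For $\beta<\beta_c$, $G(i)\le Ce^{-c|i|/\xi}$. For $\beta>\beta_c$, the connection probabilities of the dual FK model satisfy this bound.

At $\beta_c$, see Duminil-Copin, Hongler and Nolin. In a fixed neighbourhood of $\beta_c$, take the characteristic length of Duminil-Copin and Manolescu (Theorems 1.3, 1.4 and 2.1). Elsewhere take $\xi=1$, and use monotonicity in $\beta$ for (c).

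### B.2 Disagreement Percolation

Let $\sigma,\sigma'$ be independent configurations. Consider the edges whose two endpoints carry the same value $(\sigma,\sigma')=(+,-)$, or the same value $(-,+)$. Open each of them independently with probability $1-e^{-4\beta}$. *Clusters* are the open components of the set of disagreeing sites.

A *plus path* is an open path with values $(+,-)$. We write $i\leftrightarrow j$ if one joins $i$ to $j$. Such events are increasing in $(\sigma,-\sigma')$ and in the edge variables, so they satisfy the FKG inequality.

An edge with two disagreeing endpoints has weight $e^{-2\beta}$ when closed, whatever their signs. An edge with exactly one disagreeing endpoint has weight $1$. If the two copies have the same field, the field term depends only on $\sigma+\sigma'$. Hence *exchanging $\sigma$ and $\sigma'$ on a cluster preserves the weight*. For two copies of one finite Ising measure, this gives

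$$\operatorname{Cov}(\sigma_i,\sigma_j)=4\,\mathbb P(i\leftrightarrow j).\tag{5}$$

**Lemma B.1 (Mixing in any field).** *There is an absolute $\kappa>1$ such that, for $1\le n<\xi$ and any Ising measure:*

1. *The conditional laws on $B_n$, given any two configurations outside $B_{2n}$, are within a factor $\kappa$ of each other.*
2. *Take two copies with the same fields and frozen spins in $B_{2n}\setminus B_n$. Given all spins outside this annulus, a plus path crosses it from $B_n$ to $B_{2n}^c$ with probability at most $1-1/\kappa$.*

*Proof.* Let $Z(a,b)$ be the partition function of the annulus, with inner spins $a$ and outer spins $b$. By FKG,

$$T(a,b)=\log\frac{Z(a,b)Z(-,-)}{Z(a,-)Z(-,b)}$$

is increasing in both arguments. So $0\le T\le\tau$, where $\tau=T(+,+)$.

Contract the inside and the outside to one spin each. Their effective coupling is $\tau/4$. Add fields on these two spins that cancel their effective fields. Their covariance is then $\tanh(\tau/4)$. By (K1), it is at most their zero-field FK connection probability, which is at most $1-c$ by (K4a). Hence $\tau\le C$. Every cross ratio of $Z$ is at most $e^{2\tau}$, which proves part 1.

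For part 2, monotonicity lets us take $\sigma=+$ and $\sigma'=-$ on both sides. On configurations without a crossing, exchange the two copies on $B_n$ and on all clusters attached to it. This is a weight-preserving bijection onto all configurations with boundary values $(-,+)$ for $\sigma$ and $(+,-)$ for $\sigma'$. The probability of no crossing is therefore $e^{-\tau}$. ∎

Let $y$ be an observation of a zero-field Ising measure. Let $f_a\ge0$ depend only on $y$ in $B_n(a)$, where $n<\xi$ and the boxes $B_{2n}(a)$ are disjoint. Since the noise is independent, part 1 gives

$$\mathbb E\prod_af_a\le\prod_a\kappa\,\mathbb Ef_a.\tag{6}$$

If $B_{2n}(a)$ contains no frozen spin, $\mathbb Ef_a$ is also within a factor $\kappa$ of its value for the prior $\mu^+$.

Let $\mathcal A_n(i)$ be the event that a plus path in $B_{2n}(i)$ joins $B_n(i)$ to $\partial B_{2n}(i)$. For a scale $r$, let $S_a$ be the number of sites $j\in B_r(a)$ for which both of the following hold:

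- a plus path joins $j$ to $\partial B_{2r}(a)$;
- a plus circuit in $B_{2r}(a)\setminus B_r(a)$ surrounds $B_r(a)$.

**Lemma B.2 (Cluster sizes).** *For dyadic $8\le r\le c\xi$ and two copies of $\mu_{B_{4r},0}$, we have $\mathbb ES_0\ge cr^{15/8}$ and $\mathbb ES_0^2\le Cr^{15/4}$.*

Related crossing estimates at $\beta_c$ appear in Ding, Huang and Xia, and in Alcalde López, Heeney and Lis.

*Proof.* All counted sites lie in one cluster. So (5), (K1) and (K4b) give the upper bound.

For the lower bound, Lemma B.1 lets us work with two copies of $\mu^+$. Let $\omega(n)=\mathbb P(0\leftrightarrow\partial B_n)$. This probability increases if we impose $(+,-)$ on $\partial B_n$. By the exchange symmetry it then equals $\mu_{B_{n-1},0}(\sigma_0)$. Hence $\omega(n)\le Cn^{-1/8}$ for $n\le c\xi$.

The squared magnetization of $\mu^+$ is at most $C\xi^{-1/4}$. For $|j|=20n$ and $n\le c\xi$, (K4b) therefore gives $\operatorname{Cov}(\sigma_0,\sigma_j)\ge cn^{-1/4}$. A plus path from $0$ to $j$ contains an arm of length $n$ at each end. It also realizes $\mathcal A_n(i)$ for one of boundedly many $i\in n\mathbb Z^2$ with $9n\le|i|\le11n$. Apply (5) and Lemma B.1 in finite volume, and pass to the limit:

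$$cn^{-1/4}\le C\,\omega(n)^2\,\mathbb P(\mathcal A_n(0)).$$

Thus $\omega(n)\ge cn^{-1/8}$ and $\mathbb P(\mathcal A_n(0))\ge c$.

The event $\mathcal A_n(0)$ forces a short crossing of one of four $n\times4n$ rectangles. Taking $n=r/2$, (K3) and FKG show that the circuit has probability at least $c$. By FKG again, $\mathbb ES_0\ge cr^2\omega(3r)\ge cr^{15/8}$. ∎

### B.3 Weak Observations

Let $B=B_n$ with $1\le n<\xi$. Write $\nu=\mu_{B,0}$, $\nu_y=\mu_{B,y}$ and $\gamma=\mathcal N(0,t\,\mathrm{Id}_B)$. For a function $f$ of two copies and their open edges, set

$$\mathsf L(y)=\nu\big(e^{y\cdot\sigma-t|B|/2}\big),\qquad \mathsf L_f(y)=\nu^{\otimes2}\big(fe^{y\cdot(\sigma+\sigma')-t|B|}\big).$$

Scalar products are taken over $B$. Note that $\nu_y^{\otimes2}(f)=\mathsf L_f/\mathsf L^2$.

**Lemma B.3 (Second moments).** *We have*

$$\nu^{\otimes2}\big(e^{c|\sigma\cdot\sigma'|/n^{7/4}}\big)\le4.\tag{7}$$

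*If $\alpha=tn^{7/4}\le c$, then*

$$\gamma\big((\mathsf L-1)^2\big)\le C\alpha,\qquad\gamma\big((\mathsf L_f-\nu^{\otimes2}f)^2\big)\le C\alpha\,\nu^{\otimes2}(f^2).$$

*In that case an observation $y$ of $\mu_{U,0}$, with $U\supset B$, satisfies $\mathbb P(y|_B\in\mathcal E)\le2\gamma(\mathcal E)^{1/2}$ for every $\mathcal E$.*

*Proof.* Let $\Gamma_{ij}=\nu(\sigma_i\sigma_j)\le G(i-j)+\nu(\sigma_i)\nu(\sigma_j)$. By (K4b), $\nu(\sigma_i)\le C(1+\operatorname{dist}(i,\partial B))^{-1/8}$. Hence $\|\Gamma\|_F\le Cn^{7/4}$.

The moment $\nu^{\otimes2}((\sigma\cdot\sigma')^{2m})$ is the sum of the squares of all spin moments of order $2m$, and these moments are nonnegative. By (K2), it is at most the corresponding moment for two independent $\mathcal N(0,\Gamma)$ vectors. For $\lambda\|\Gamma\|_F\le1/2$, this gives

$$\nu^{\otimes2}\big(\cosh(\lambda\,\sigma\cdot\sigma')\big)\le\det(\mathrm{Id}-\lambda^2\Gamma^2)^{-1/2}\le2,$$

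which proves (7). By Griffiths' inequality, (7) also holds for $\mu_{U,0}$.

Gaussian integration gives

$$\gamma\Big(\prod_{a=1}^me^{y\cdot\sigma^a-t|B|/2}\Big)=\exp\Big(t\sum_{a<b}\sigma^a\cdot\sigma^b\Big).$$

For $m\le4$, the right side is within $C\alpha$ of $1$ in $L^2(\nu^{\otimes m})$, by (7) and Hölder's inequality. Expanding the squares and applying Cauchy–Schwarz gives the two variance bounds. Finally, the density of $y|_B$ with respect to $\gamma$ has second moment $\mu_{U,0}^{\otimes2}(e^{t\sigma\cdot\sigma'})\le4$, which gives the last claim. ∎

## C. Proof of Proposition 3.1

Put $\ell_*=\max(1,t^{-4/7})$. A *chain* in $r\mathbb Z^2$ is a sequence of distinct points with consecutive distances $r$. At most $8^k$ chains of $k$ points start at a given point. A lattice path of diameter at least $(k+1)r$ passes within $r$ of every point of some such chain.

### C.1 Observations Break Crossings

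Let $\pi_{n,i}(y)$ be the probability of $\mathcal A_n(i)$ under two copies of $\mu_{B_{4n}(i),y}$. Let $\bar\pi_n$ be its mean when $y$ is an observation of $\mu^+$ at time $t$.

**Lemma C.1 (Finite-size estimate).** *For each $\delta>0$ there is $C_\delta$ such that, if $\xi>C_\delta\ell_*$, then $\bar\pi_w\le\delta$ for some dyadic $w\le C_\delta\ell_*$.*

*Proof.* Let $\alpha_0$ be a small absolute constant. Let $r$ be the largest power of two with $tr^{7/4}\le\alpha_0$. If $r<8$, set $r=1$ instead. In both cases $r\le C\ell_*$ and $tr^{7/4}\ge c$.

Fix an integer $m\ge6$, and take $C_\delta$ large compared with $2^m$. Let $y$ be an observation of $\mu_{\mathbb B,0}$, where $\mathbb B=B_{2^{m+6}r}$. The posterior mean of $\sum_j\sigma_j$ has a mean square error no larger than that of the estimator $\sum_jy_j/t$. Therefore

$$\sum_{j,j'\in\mathbb B}\mathbb E\operatorname{Cov}(\sigma_j,\sigma_{j'}\mid y)\le|\mathbb B|/t.\tag{8}$$

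All terms are nonnegative. We show that each scale with frequent crossings uses a fixed share of the right side.

Let $n$ be dyadic with $2^6r\le n\le2^mr$, let $k=n/(8r)$, and let $B_{8n}(i)\subset\mathbb B$. We claim that, outside an event of probability $Ck^22^{-k}$,

$$\sum_{\substack{j,j'\in B_{3n}(i)\\ n/4\le|j-j'|\le5n}}\operatorname{Cov}(\sigma_j,\sigma_{j'}\mid y)\ge c\,n^2r^{7/4}\,\pi_{n,i}(y).\tag{9}$$

If $r=1$, a crossing connects at least $cn^2$ such pairs. So (9) always holds, by (5) and Lemma B.1.

Suppose $r\ge8$. Call $a\in r\mathbb Z^2$ *good* if the mean of $S_a$ under two copies of $\mu_{B_{4r}(a),y}$ is at least one eighth of its mean at $y=0$. By Lemmas B.2 and B.3 and Chebyshev's inequality, $a$ fails to be good with probability at most $C\sqrt{\alpha_0}$.

Among any $k/2$ points, at least $ck$ have disjoint boxes $B_{8r}(a)$. By (6), the probability that some chain of $k$ points in $B_{3n}(i)$ has fewer than $k/2$ good points is at most

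$$Ck^2\,16^k\,(C\sqrt{\alpha_0})^{ck}\le Ck^22^{-k},$$

once $\alpha_0$ is small. Fix $y$ outside this event.

A crossing in $\mathcal A_n(i)$ has an initial part within distance $5n/4$ of $i$, and a final part at distance at least $7n/4$. Each part has diameter at least $n/4$. So the crossing connects $B_r(a)$ to $B_r(a')$ for at least $k^2/4$ pairs of good points, with one point near each part.

Such a connection meets the circuits around both boxes. It thus joins every site counted by $S_a$ to every site counted by $S_{a'}$. For any fixed pair of good points at this separation, FKG, (5) and Lemma B.1 give

$$\sum_{j\in B_r(a),\,j'\in B_r(a')}\operatorname{Cov}(\sigma_j,\sigma_{j'}\mid y)\ge cr^{15/4}\,\mathbb P\big(B_r(a)\leftrightarrow B_r(a')\mid y\big).$$

Sum over these pairs. Each pair of sites is counted a bounded number of times, and the probabilities on the right sum to at least $ck^2\pi_{n,i}(y)$. This proves (9).

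For each $n$, the box $\mathbb B$ contains $c|\mathbb B|/n^2$ disjoint boxes $B_{8n}(i)$. A pair of sites occurs in (9) for at most five values of $n$. Taking expectations and using (8), we obtain

$$\sum_n\bar\pi_n\le\frac C{tr^{7/4}}+C\sum_{k\ge1}k^22^{-k}\le C.$$

The left side has $m-5$ terms. It remains to choose $m\ge5+C/\delta$. ∎

### C.2 Comparison of Free Energies

Write $R=R(t)$ and $\ell=\ell(t)$. If $R=L$, there is one cell and nothing to prove. Otherwise $R\ge C_1N\ell$, and $\ell$ is within a factor $2$ of $\min(\ell_*,\xi)$.

Let $\Lambda_v$ be the union of $v$ and all earlier cells. For any $U\supset v$,

$$F_U-F_{U\setminus v}=\sum_{i\in v}y_i-\log\mu_{U,y}(\sigma_v\equiv+).$$

By telescoping, the error in Proposition 3.1 equals $\sum_ve_v$, where

$$e_v=\log\frac{\mu_{\Lambda_v,y}(\sigma_v\equiv+\mid\sigma_O\equiv+)}{\mu_{\Lambda_v,y}(\sigma_v\equiv+)}\ge0,\qquad O=\Lambda_v\setminus U_v.$$

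We prove that

$$\mathbb E\big(1-e^{-e_v}\big)\le CR^2e^{-cR/\ell}.\tag{10}$$

For large $C_1$, the right side is at most $Cde^{-2N}$. By Markov's inequality and a union bound, all $e_v$ are then at most $e^{-N}$ with probability $1-Cd^2e^{-N}$, as required.

Take two copies of $\mu_{\Lambda_v,y}$. Suppose that $\sigma\equiv+$ on $v\cup O$, and that no cluster meets both $v$ and $O$. Exchanging the clusters that meet $v$ produces $\sigma'\equiv+$ on $v$ and leaves $\sigma\equiv+$ on $O$. This map is injective and preserves weights. Consequently,

$$1-e^{-e_v}\le\mathbb P(v\leftrightarrow O\mid y),\qquad\sigma\sim\mu_{U_v\setminus v,y},\quad\sigma'\sim\mu_{\Lambda_v,y}.\tag{11}$$

We distinguish three cases, using a large absolute constant $C_*$ fixed in the first.

**Critical window: $\xi>C_*\ell_*$.** Lemma C.1 controls crossings away from frozen regions. As in Martinelli, Olivieri and Schonmann (1994), we handle the others by using that boundaries are one-dimensional.

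Take $w$ from Lemma C.1 and let $s=2^mw$, with $m$ and $\delta$ to be chosen. For large $C_*$ and $C_1$, we have $5s<\xi$ and $R\ge1000s$. At distances between $R/8$ and $7R/8$ from $v$, the two copies in (11) have the same fields and frozen spins. The frozen set is a union of dyadic squares of side $s$.

Let $a\in s\mathbb Z^2$ have $B_{10s}(a)$ in this ring, and condition on the spins outside $B_{5s}(a)$. A path realizing $\mathcal A_{2s}(a)$ has diameter at least $2s$. There are two possibilities.

- It contains a site farther than $10w$ from the lines of the grid $s\mathbb Z^2$. The square containing this site is not frozen, because frozen spins agree. So $\mathcal A_w(i)$ occurs for some $i\in w\mathbb Z^2$ with $B_{8w}(i)$ inside that square.
- It stays within $10w$ of the grid lines. It must then pass within $10w$ of one of the $81$ grid vertices in $B_{4s}(a)$, and reach distance $s$ from it. Around this vertex it crosses every annulus $B_{2n}\setminus B_n$ with $n=16w,64w,\dots\le s/4$.

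By the two parts of Lemma B.1, the conditional probability of $\mathcal A_{2s}(a)$ is at most

$$f_a(y)=\kappa^2\sum_i\pi_{w,i}(y)+C(1-1/\kappa)^{m/2}.$$

The sum runs over $i\in w\mathbb Z^2$ with $B_{8w}(i)\subset B_{5s}(a)\cap\Lambda$. Thus $f_a$ depends only on $y$ in $B_{5s}(a)$, and

$$\mathbb Ef_a\le C4^m\delta+C(1-1/\kappa)^{m/2}.$$

Choosing $m$ and then $\delta$ makes this smaller than any prescribed absolute $\delta_0$.

A plus path from $v$ to $O$ crosses the ring of distances $R/4$ to $3R/4$. It therefore realizes $\mathcal A_{2s}(a)$ along a chain of $k=R/(4s)$ points. At least $ck$ of them have disjoint boxes $B_{10s}(a)$. Given $y$, the probability of these $ck$ events is at most $\prod f_a(y)$. By (6), for small $\delta_0$,

$$\mathbb P(v\leftrightarrow O)\le CR^28^k(\kappa\delta_0)^{ck}\le CR^2e^{-k}.$$

Since $s\le C\ell$, this proves (10).

In the remaining cases $\xi\le C_*\ell_*$, so $\xi\le C\ell$.

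**High temperature: $\beta<\beta_c$.** Let $Z(a,b)$ be the partition function of $U_v\setminus v$, with spins $a$ on $v$ and $b$ on $O$. Allow these spins to take values in $[-1,1]$. The mixed derivatives of $\log Z$ are $\beta^2$ times sums of covariances between sites at distance at least $R-2$. There are $O(R^2)$ such pairs. By (K1) and (K4c), the logarithm of every cross ratio of $Z$ is at most $CR^2e^{-cR/\xi}$. The same bound holds for $e_v$, for every $y$.

**Low temperature: $\beta>\beta_c$.** A plus path in (11) is a path of minus spins for $\sigma'$. The measure $\mu_{\Lambda_v,y}$ dominates $\mu_{\Lambda,y}$. The average of the latter over $y$ is $\mu$, which dominates $\mu^+$. So it suffices to bound the $\mu^+$ probability of a minus path from $v$ to distance $R$.

In the Edwards–Sokal coupling, minus spins belong to finite FK clusters. If no open circuit surrounds $v$ within distance $R$, a dual path crosses this ring. If such a circuit exists, it meets the minus path, so its cluster is finite and a dual circuit surrounds $v$. By (K4c), these two events have total probability at most

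$$CR^2e^{-cR/\xi}+C\sum_{n\ge R}ne^{-cn/\xi}\le CR^2e^{-cR/\ell}.$$

This completes the proof of (10). ∎

## D. Proof of Proposition 3.2

Write $\psi(h)=F_U(y+h)-F_U(y)-\nabla F_U(y)\cdot h$. This is the centred logarithmic moment generating function of $\mu_{U,y}$. By (K1) and (K4b), for every field,

$$\|\nabla^2F_U\|\le\sum_{|i|\le3R}G(i)\le CR^2\ell^{-1/4}\le\chi,$$

provided $C_2$ is large. Hence $\psi(h)\le\chi|h|^2/2$. By convexity, $\psi(h)\le\frac12\psi(2Ph)+\frac12\psi(2Qh)$. It thus suffices to prove $\psi(h)\le|h|^2/(200t)$ when $h=Qh$.

If $\rho=1$, then $Q=0$. Otherwise $\ell\le\xi$ and $t\ell^{7/4}\le1$. Put $b=\theta\ell$, so that $\rho=\theta^2b$. Partition $U$ into dyadic squares $I$ of side $b$, and define

$$a_I=\big\|Q\operatorname{Cov}_{\mu_{U,y}}(\sigma_I)\,Q\big\|.$$

By (K1), $a_I\le Cb^{7/4}$ for every $y$. We first show that most $a_I$ are much smaller.

**One square.** Let $i$ be a corner of $I$, and call $I$ *interior* if $B=B_{2b}(i)\subset U$. For such a square, use the notation of Appendix B.3 and put $X=\sigma_I\cdot Q\sigma'_I$. Lemma B.1 gives

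$$a_I\le\kappa\big\|Q\,\nu_y(\sigma_I\sigma_I^{\mathrm T})\,Q\big\|_F=\kappa\,\nu_y^{\otimes2}(X^2)^{1/2}.$$

It also gives $\nu^{\otimes2}(X^2)\le\kappa^2\|QG_I\|_F^2$, where $G_I=(G(j-j'))_{j,j'\in I}$.

For a unit lattice vector $e$, the monotonicity in (K2) lets us telescope along rows or columns:

$$\sum_{j\in B_{2b}}\big|G(j)^2-G(j+e)^2\big|\le2\sum_{|m|\le2b}G(0,m)^2\le Cb^{1/2}.$$

Two sites in one square of side $\rho$ are at most $2\rho$ unit steps apart. Also $(u-u')^2\le|u^2-u'^2|$ for $u,u'\ge0$. Applying Jensen's inequality to the block averages, we obtain

$$\|QG_I\|_F^2\le Cb^2\rho\,b^{1/2}=C\theta^2b^{7/2}.$$

We have $\gamma(\mathsf L_{X^2})=\nu^{\otimes2}(X^2e^{t\sigma\cdot\sigma'})$. Split this expectation according to whether $t\sigma\cdot\sigma'\le1$. By (7) and $|X|\le b^2$,

$$\gamma(\mathsf L_{X^2})\le C\theta^2b^{7/2}+Cb^4e^{-c\theta^{-7/4}}\le C\theta^2b^{7/2}.$$

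The last step uses $b^4\le e^{2N}$, $\theta\le c_2N^{-8}$ and $\theta^2b^{7/2}\ge1$.

Call $I$ *bad* if $\nu_y^{\otimes2}(X^2)>\theta b^{7/2}$. This requires $\mathsf L<1/2$ or $\mathsf L_{X^2}>\theta b^{7/2}/4$. By Markov's inequality and Lemma B.3, it has probability at most $C\theta$ under $\gamma$. Its probability for the true observation is thus at most $C\sqrt\theta$. If $I$ is interior and not bad, then $a_I\le\kappa\sqrt\theta\,b^{7/4}$.

**All squares.** There are at most $\bar n=9(R/b)^2$ squares, and $\bar n\ge\theta^{-2}$. At most $CR/b\le C\theta\bar n$ of them are not interior. Split all squares into $81$ classes, so that the boxes $B_{4b}(i)$ within a class are disjoint. By (6), the number $n_{\rm bad}$ of bad squares in one class satisfies

$$\mathbb Ee^{n_{\rm bad}}\le\big(1+C\sqrt\theta\big)^{\bar n}.$$

With probability $1-81e^{-N}$, every class therefore has at most $C\sqrt\theta\,\bar n+N\le C\sqrt\theta\,\bar n$ bad squares. On this event,

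$$\lambda:=b^{7/4}+\sum_Ia_I\le C\sqrt\theta\,\bar n\,b^{7/4}\le CN^2\theta^{1/4}\ell^{7/4}\le\frac{Cc_2^{1/4}}t.\tag{12}$$

**Exponential moments.** Fix $y$ satisfying (12), and let $h=Qh$. Its restrictions $h_I$ are also in the range of $Q$. Under $\mu_{U,y}$, put $Z_I=81\,h_I\cdot(\sigma-\mathbb E\sigma)$. Lemma B.1 and the inequality $|e^z-1|\le|z|+(e^z-1-z)$ give

$$\begin{aligned}\mathbb E\big[e^{Z_I}\mid\sigma\text{ outside }B_{2b}(i)\big]&\le1+\kappa\sqrt{\operatorname{Var}Z_I}+\kappa\big(e^{\psi(81h_I)}-1\big)\\&\le\exp\big(\kappa\sqrt{\operatorname{Var}Z_I}+\kappa\,\psi(81h_I)\big).\end{aligned}$$

Here $\operatorname{Var}Z_I\le Ca_I|h_I|^2$, and $\psi(81h_I)\le Cb^{7/4}|h_I|^2$ by (K1). Condition successively within each class, and use the convexity of $\psi$ across the classes. This yields

$$\psi(h)\le C\sum_I\big(\sqrt{a_I}\,|h_I|+b^{7/4}|h_I|^2\big)\le1+C\lambda|h|^2.$$

The bound holds for all multiples of $h$. So the centred variable $h\cdot(\sigma-\mathbb E\sigma)$ has tails at most $2e\exp(-cu^2/(\lambda|h|^2))$ at level $u$. The usual equivalence between subgaussian tails and moment generating functions gives $\psi(h)\le C\lambda|h|^2$. By (12), it remains to take $c_2$ small. ∎

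## E. Proofs of Theorem 3.1 and Proposition 3.3

### E.1 Proof of Theorem 3.1

**Schedule.** The functions $\ell$, $\rho$ and $\chi$ are nonincreasing, and $\rho(t)=1$ for $t\ge1$. So the projectors are nested and $P_J=\mathrm{Id}$. We have

$$t_1\ge cN^{-2}L^{-7/4},\qquad t_{k+1}-t_k\ge cN^{-2}\min(t_k,1).$$

It follows that $J\le CN^3$. Also $t_J\le N+1$.

**Surrogates.** Fix $k$, and use the cells at time $t_k$. Since $P(t_k)=P_{k-1}$, Proposition 3.2 is condition (3) for the restriction to $U$ of

$$M_k=2\chi(t_k)P_{k-1}+\frac{Q_{k-1}}{50\,t_k}.$$

Let $g_U$ be the extension of $F_U$ given by Proposition 2.1, from the set of all points where that condition holds. Put $g_\varnothing=0$ and

$$g_k=\sum_v\big(g_{U_v}-g_{U_v\setminus v}\big)+\big(F_{t_k}(0)-F_\Lambda(0)\big).$$

Each cell belongs to at most nine sets $U_v$, and $M_k$ is block diagonal. Hence $-9M_k\preceq\nabla^2g_k\preceq9M_k$. Moreover,

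$$\Sigma_k=(t_k-t_{k-1})P_{k-1}+t_kQ_{k-1},$$

so (4) gives $\Sigma_k^{1/2}M_k\Sigma_k^{1/2}\preceq\mathrm{Id}/50$. This verifies the first hypothesis of Theorem 2.1.

Let $\mathcal G_k$ be the closed set on which the bound of Proposition 3.1 holds, together with that of Proposition 3.2 for all $U_v$ and $U_v\setminus v$. We may take $\zeta=Cd^2e^{-N}$ and $\delta=de^{-N}$. On $\mathcal G_k$, each $\nabla g_U=\nabla F_U$ has coordinates in $[-1,1]$. So $|\nabla(g_k-F_{t_k})|\le19\sqrt d$ there, and we may take $K^2=CNd$.

**Conclusion.** Theorem 2.1 gives (2) and $\mathrm{TV}(p,q)\le CN^4d^3e^{-N}$. Under the true joint law, $\operatorname{sign}(Y_J)\ne\sigma$ with probability at most $de^{-N/2}$. For large $C_0$, these two errors sum to at most $\varepsilon$.

The Hessian of $g_k$ couples only cells at distance at most $2$, so Theorem 2.1 also gives the decay. If $\ell(t_k)\ge2$, then $t_{k+1}\le2\ell(t_k)^{-7/4}$. Thus $\ell(t_{k+1})\ge\ell(t_k)/2$ in all cases. A cell therefore contains $(R(t_k)/\rho(t_{k+1}))^2\le CN^{50}$ coordinates of $\bar x_k$. ∎

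### E.2 Proof of Proposition 3.3

For large $L$, apply Lemmas B.1 and B.2 at the centre $a$ of $\Lambda$, with $r=L/16$. By (5), at $\beta_c$,

$$\operatorname{Var}_\mu\Big(\sum_i\sigma_i\Big)\ge4\,\mathbb ES_a^2\ge cd^{15/8}.\tag{13}$$

The finitely many remaining values of $L$ are covered by decreasing $c$. Hence $\|\operatorname{Cov}_\mu(\sigma)\|\ge cd^{7/8}$.

When $P_k=\mathrm{Id}$, there is a value of $\bar x_k$ for which $Y_k=0$. At that value, the Hessian of $-\log p(\bar x_k\mid x_{<k})$ is $\mathrm{Id}-(t_k-t_{k-1})\operatorname{Cov}_\mu(\sigma)$. Log-concavity forces $t_k-t_{k-1}\le Cd^{-7/8}$. Summing over $k$ gives $J\ge cd^{7/8}$. ∎
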